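# On Efficient Identification of Product of Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the problem of recovering a product of experts model with $\ell$ independent binary latent variables from conditionally i.i.d. binary observations. The model is known to be locally identifiable, at almost every parameter, from $O(\ell)$ observables. However, existing recovery methods treat it as a mixture of $2^\ell$ coins and need exponentially many observables, and finding a fast and robust algorithm was left open by Gordon et al. (2024). We give such an algorithm for every model whose experts have bounded and $\zeta$-separated strengths. With $L=\ell\log(e/(\zeta\ell))$, it uses $O(L)$ observables, tolerates relative moment errors of size $e^{-O(L)}$, and runs in polynomial time. In particular, the number of observables has the optimal order $\ell$ when $\zeta$ is of order $1/\ell$. We also establish a lower bound showing that the resulting sample size $e^{O(L)}$ has an exponent of the right order. Finally, we show that without any separation, $O(\ell^2\log\ell)$ observables distinguish all models with bounded strengths.

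## 1 Introduction

A product of experts describes a complex probability as a product of simple factors (Hinton, 2002). When each factor is controlled by its own latent variable, $\ell$ experts generate $2^\ell$ latent classes with only $O(\ell)$ parameters. For instance, a subject may carry any combination of $\ell$ unobserved impairments, each of which multiplies the chance of completing a task by its own factor. Only the outcomes of $n$ repeated attempts are recorded. One then wishes to learn how common and how strong each impairment is.

Three approaches to this problem are available.

- (a) One may lump the latent variables into a single variable with $2^\ell$ values. Algorithms for mixtures of coins then apply, but they need at least $2^{\ell+1}-1$ observables, and their sample size guarantees are doubly exponential in $\ell$ (Blischke, 1964; Rabani et al., 2014; Gordon et al., 2020).
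- (b) One may use tensor decompositions (Oneto and Vannieuwenhoven, 2023). For identically distributed observables, these also need exponentially many observables.
- (c) One may study the Jacobian of the moment map. In this way, Gordon et al. (2024) showed that $4\ell+1$ observables determine almost every parameter up to finitely many alternatives.

The last result closes an exponential gap, but it gives no method for finding the parameters and no bound on the effect of noise. Its authors proposed a fast algorithm for robust identification as the goal of a research program.

This work provides such an algorithm. The logarithms of the moments are close to an exponential sum with only $O(\ell)$ terms, consisting of one fundamental term per expert and a few of its harmonics. Terms from different experts can coincide and even cancel. However, they interfere in a triangular pattern, which can be inverted stably.

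**Organization and main contributions.** Section 2 states the model and the assumptions. Section 3 presents the following results.

- (a) We give *sufficient conditions for identification*. Theorem 1 recovers every model with separated strengths in polynomial time, from a number of observables that is linear in $\ell$ up to a logarithmic separation factor. Theorem 2 removes the separation, at the price of nearly quadratically many observables and no algorithmic guarantee.
- (b) We give *necessary conditions*. Theorem 3 shows that the exponential sample size in Theorem 1 is unavoidable for this number of observables.

Section 4 discusses what remains open. Complete proofs are in the Appendix.

### 1.1 Other related works

**Noisy-OR networks.** After exchanging the two observed values, our model is a noisy-OR network in which all observables have the same weights. Algorithms for noisy-OR networks exploit differences between the observables, through the graph (Halpern and Sontag, 2013) or through the weight matrix (Arora et al., 2017). Neither is available here. Taking logarithms of moments and treating higher-order terms as a systematic error is an idea used by Arora et al. (2017), and it is also our first step.

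**Sparse moment problems.** Recovering a short exponential sum is the subject of Prony's method and of Padé approximation. Gordon et al. (2020) and Fan and Li (2023) give robust guarantees for probability measures. Our coefficients have both signs, so we prove a separate regularized Padé estimate. Reading off nodes by contour integration is classical (Delves and Lyness, 1967).

The closest works are compared in Appendix A.

## 2 Background

### 2.1 Model setup and assumptions

Let $U_1,\dots,U_\ell$ be independent binary latent variables. Given $U$, the observables $X_1,\dots,X_n\in\{0,1\}$ are i.i.d. with
$$\mathbb P(X_i=1\mid U)=\prod_{j=1}^\ell\alpha_{j,U_j}.$$
The law of $X$ is unchanged by permuting the experts, exchanging the two states of an expert, or moving a constant factor between experts. After removing these ambiguities, we can write
$$\mathbb P(X_i=1\mid U)=\gamma\prod_{j=1}^\ell x_j^{U_j},\qquad \mathbb P(U_j=1)=\pi_j,$$
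where $0<\gamma\le1$ and $1\ge x_1\ge\dots\ge x_\ell\ge0$. We call $x_j$ the *strength* of expert $j$ and write $\theta=(\gamma,x,\pi)$. The law of $(X_1,\dots,X_n)$ is equivalent to the moments
$$\mu_t:=\mathbb P(X_1=\dots=X_t=1)=\gamma^t\prod_{j=1}^\ell\big(1-\pi_j+\pi_jx_j^t\big),\qquad 1\le t\le n. \tag{1}$$

Fix $0<\delta\le1/4$ and $0<\zeta\le\min\{\delta,1/\ell\}$.

**Assumption 1 (Bounded experts).** For all $j$, we have $\delta\le x_j\le1-\delta$ and $0<\pi_j\le1-\delta$.

**Assumption 2 (Separation).** We have $x_j-x_{j+1}\ge\zeta$ for $j<\ell$, and $\pi_j\ge\zeta$ for all $j$.

Some restriction near the boundary is needed. An expert with $x_j=1$ or $\pi_j\in\{0,1\}$ cannot be detected, and two experts with $x_j=0$ act as one.

**Definition 1.** We write $\Theta(\delta,\zeta)$ for the set of parameters with $\ell$ experts that satisfy Assumptions 1 and 2.

**Remark 1 (Comparison with assumptions in the literature).** Assumption 2 concerns the $\ell$ strengths, and allows their $2^\ell$ products to coincide. It is explicit, and no further set of measure zero is excluded. Every parameter with distinct $x_j\in(0,1)$ and with $\pi_j\in(0,1)$ belongs to some $\Theta(\delta,\zeta)$.

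### 2.2 Objective: Robust identification

A class of parameters is *identifiable from $n$ observables* if distinct members give distinct laws of $(X_1,\dots,X_n)$. For *robust identification*, we are given $\ell,\delta,\zeta$ and noisy moments, or $N$ independent copies of $(X_1,\dots,X_n)$. We must compute $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\epsilon$. The number $n$ should not depend on $\epsilon$. Running time counts arithmetic operations, comparisons and evaluations of elementary functions.

### 2.3 Notations

Write $c_j=\pi_j/(1-\pi_j)$ and $\psi=(x,c)$. Under Assumption 1, $\psi$ lies in the box $\mathcal B=[\delta,1-\delta]^\ell\times[0,1/\delta]^\ell$. Define
$$L=\ell\log\frac{e}{\zeta\ell},\qquad \kappa=\Big\lceil\frac2\delta\log\frac4\delta\Big\rceil,\qquad z_{jk}=x_j^k,\qquad a_{jk}=\frac{(-1)^{k+1}c_j^k}{k}.$$
We call $z_{jk}$ a *node*, or the $k$th *harmonic* of expert $j$. Note that $\ell\le L$ and $\log(\ell/\zeta)\le2L$. For a polynomial $P$, let $\|P\|_1$ and $\|P\|_2$ be the norms of its coefficient vector. Constants in $O_\delta(\cdot)$ depend only on $\delta$.

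## 3 Main Identification Results

### 3.1 Sufficient Conditions

We start with the main result.

**Theorem 1 (Fast robust identification).** There is a constant $C_\delta$, bounded by a polynomial in $1/\delta$, and an integer $n=n(\ell,\delta,\zeta)\le C_\delta L$ such that the following hold for every $\theta\in\Theta(\delta,\zeta)$ and $\epsilon,\beta\in(0,1)$.

(a) Given estimates with $|\hat\mu_t/\mu_t-1|\le\epsilon e^{-C_\delta L}$ for $t\le n$, a deterministic algorithm returns $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\epsilon$. Its running time is polynomial in $\ell$, $1/\zeta$ and $\log(1/\epsilon)$.

(b) The same conclusion holds with probability at least $1-\beta$ when the algorithm is given the empirical moments of
$$N\ge\gamma^{-n}e^{C_\delta L}\epsilon^{-2}\log(2/\beta)$$
samples.

In particular, $\Theta(\delta,\zeta)$ is identifiable from $n$ observables.

For fixed $\delta,\gamma$ and $\zeta$ of order $1/\ell$, this gives $O(\ell)$ observables and $2^{O(\ell)}\epsilon^{-2}$ samples. Inverse-polynomial separation costs $O(\ell\log\ell)$ observables.

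The proof is based on the second differences of the log-moments,
$$g_t:=\log\mu_t-2\log\mu_{t+1}+\log\mu_{t+2}.$$

**Lemma 1.** For $\psi\in\mathcal B$ and $t\ge\kappa$,
$$g_t=\sum_{j=1}^\ell\sum_{k\ge1}a_{jk}(1-z_{jk})^2z_{jk}^t. \tag{2}$$
Let $\tau_t(\psi)$ be the part of this sum with $k>\kappa$. For $t\ge T\ge\kappa$ and $\psi,\psi'\in\mathcal B$,
$$|\tau_t(\psi)-\tau_t(\psi')|\le\Lambda\|\psi-\psi'\|_\infty,\qquad \Lambda:=\ell(T+3)\delta^{-1}(\delta/4)^T.$$

Put $M=\kappa\ell$. For $T\ge\kappa$, the *head* of the expansion is
$$h_s:=g_{T+s}-\tau_{T+s}(\psi)=\sum_{j\le\ell,\ k\le\kappa}b_{jk}z_{jk}^s,\qquad b_{jk}:=a_{jk}(1-z_{jk})^2z_{jk}^T. \tag{3}$$
It has only $M$ terms, but its nodes need not be separated.

**Example 1 (An expert hidden by a harmonic).** Take $x=(0.8,0.64,0.4)$ and $\pi=(1/2,1/3,1/2)$. The assumptions hold with $\delta=0.2$ and $\zeta=0.15$. Here $z_{12}=z_{21}=0.64$, while $a_{12}=-1/2$ and $a_{21}=1/2$. The two terms cancel, so (2) has no term at the strength of the second expert. That expert appears only after the harmonics of the first have been subtracted.

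The following key property does not need separated nodes or nonzero coefficients.

**Lemma 2.** Let $h_s=\sum_{i=1}^Mb_iz_i^s$ with $b_i\in\mathbb R$ and $z_i\in[0,1]$. Suppose we are given $\eta>0$ and estimates with $|\hat h_s-h_s|\le\eta$ for $0\le s<2M$. For any complex $z$ with $|z|\le1$, one ridge regression in $M$ variables gives a number $\hat S(z)$ with the following property. If $\prod_i|z-z_i|\ge\Delta>0$, then
$$\Big|\hat S(z)-\sum_{i=1}^M\frac{b_i}{z-z_i}\Big|\le40^M\Delta^{-2}\eta.$$

Integrating $\hat S$ around small circles isolates groups of nodes. The only nodes that can lie near $x_j$, other than $x_j$ itself, are harmonics of experts $i<j$. Hence the experts can be recovered in order.

**Proposition 1 (Triangular recovery from the head).** There is $\Gamma=e^{O_\delta(L)}$, with $\Gamma\ge1$ and independent of $T$, and a procedure PEEL with the following guarantee. Let $\theta\in\Theta(\delta,\zeta)$, and suppose that $|\hat h_s-h_s|\le\eta$ for $0\le s<2M$, where $\Gamma^2(2/\delta)^T\eta\le1$. Then PEEL$(\hat h,\eta)$ returns $\hat\psi\in\mathcal B$ with
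$$\|\hat\psi-\psi\|_\infty\le\Gamma(2/\delta)^T\eta.$$
Its running time is polynomial in $\ell$, $1/\zeta$, $T$ and $\log(1/\eta)$.

*Proof sketch of Theorem 1.* We separate the argument into three steps.

*Step 1: Choose the window.* The tail is of order $(\delta/4)^T$, and PEEL amplifies errors by $\Gamma(2/\delta)^T$. Their product is small for some $T=O_\delta(L)$.

*Step 2: Ignore the tail.* Running PEEL on the observed values $\hat g_{T+s}$ gives a first estimate.

*Step 3: Remove the bias.* We subtract the tail predicted by the current estimate and run PEEL again. Each round at least halves the error bound, until the noise level is reached. This is why $n$ does not depend on $\epsilon$. ∎

**Remark 2 (The role of the logarithm).** Expanding (1) directly gives one node for every subset of experts. Even subsets of size at most $\kappa$ contribute on the order of $\ell^\kappa$ nodes. The logarithm removes all terms that involve two different experts, which leaves $\kappa\ell$ nodes.

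Next, we drop Assumption 2. Experts may now have equal strengths, be exact duplicates, or be arbitrarily rare.

**Theorem 2 (Identifiability without separation).** The class of all models with at most $\ell$ experts that satisfy Assumption 1 is identifiable from $O_\delta(\ell^2\log(2\ell))$ observables. That is, the moments determine $\gamma$ and the multiset $\{(x_j,\pi_j)\}$, including the number of experts.

Tied experts must be told apart through their higher harmonics, which may collide with those of other experts. The proof uses harmonics of prime order. Apart from a triangular family of collisions, each expert can interfere with a given group at only one prime.

### 3.2 Necessary Conditions

We now bound the number of observables and the sample size from below. Part (a) is the usual parameter count.

**Theorem 3.** Let $\ell\ge2$ and $\zeta\le\min\{\delta,1/(100\ell)\}$.

(a) The class $\Theta(\delta,\zeta)$ is not identifiable from fewer than $2\ell+1$ observables.

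(b) Fix any $n$ and $\gamma$. Suppose that an estimator satisfies $\|\hat\theta-\theta\|_\infty<\zeta/2$ with probability at least $2/3$, for every $\theta\in\Theta(\delta,\zeta)$ with this $\gamma$. Then
$$N\ge\frac{e^{L/2}}{3\ell(1+2\gamma)^n}.$$

The number $n\le C_\delta L$ in Theorem 1 does not depend on $\gamma$. For any fixed $\gamma\le1/(8C_\delta)$, part (b) gives $N\ge e^{L/4}/(3\ell)$. In this regime the sample complexity at accuracy $\zeta/3$ is therefore
$$e^{\Theta(L)}=(\zeta\ell)^{-\Theta(\ell)}.$$

## 4 Discussion

Several questions remain. First, our algorithm attains the optimal order of observables for well-separated experts, but not the constant in $2\ell+1$. Second, its cost grows polynomially in $1/\delta$, so very weak experts require more observables than the parameter count suggests. Third, Theorem 2 is not algorithmic, and we do not know whether its bound can be made nearly linear. Finally, it would be useful to treat categorical latent variables, where the logarithm also produces products of different strengths of the same expert.

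## Appendix

Appendix A compares our results with the closest works. Appendix B proves the main results, and Appendix C proves the lemmas.

## A Detailed literature review

**Comparison to Gordon et al. (2024).** We study the same model. Their theorem has an explicit small constant and needs no bound on the strengths, but it is local and holds almost everywhere. Theorem 1 applies to an explicit class, within which it gives global uniqueness, a Lipschitz inverse and a polynomial-time algorithm. Theorem 2 also covers tied experts.

**Comparison to Gordon et al. (2020).** For a mixture of $k$ coins with $\zeta$-separated biases and weights bounded below, they use $2k$ observables and $\zeta^{-O(k)}$ samples. Applying this to our model means taking $k=2^\ell$, with a separation of at most $1/(2^\ell-1)$. Theorem 1 gives a sample bound of the same form with $k$ replaced by $\ell$. Our lower bound follows the moment-matching approach used for mixtures by Rabani et al. (2014).

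## B Proof of main results

### B.1 Proof of Proposition 1 and Theorem 1

In this subsection, all constants in $O_\delta(\cdot)$ are polynomial in $1/\delta$. We need one more estimate.

**Lemma 3.** Let $\theta\in\Theta(\delta,\zeta)$ and $\rho>0$. If $|z-z_{jk}|\ge\rho$ for all $j\le\ell$ and $k\le\kappa$, then
$$\prod_{j\le\ell,\ k\le\kappa}|z-z_{jk}|\ge\Delta:=\rho^\kappa\Big(\frac{\delta^\kappa\zeta\ell}{2e}\Big)^{\kappa\ell}.$$

*Proof of Proposition 1.* Throughout, nodes have $k\le\kappa$. Set
$$\sigma=\frac{\zeta}{40},\qquad \rho=\frac{\sigma}{5M},\qquad A=\frac{8M}{\zeta\delta^{\kappa}},\qquad e_0=\frac{\rho\delta^\kappa}{4M},\qquad E=\Big(\frac2\delta\Big)^{T+2}40^M\Delta^{-2}\eta,$$
with $\Delta$ as in Lemma 3, and let
$$\Gamma=\max\big\{(2A)^{2/\delta}(2/\delta)^2\,40^M\Delta^{-2},\ 1/e_0\big\}.$$
Then $\log\Gamma=O_\delta(L)$. The hypothesis on $\eta$ gives
$$(2A)^{2/\delta}E\le\Gamma(2/\delta)^T\eta\le e_0. \tag{4}$$

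*Step 1: Estimate local sums.* Let $D$ be a disc with real center $\xi\in[\delta,1-\delta+\sigma]$ and radius in $[2\sigma,7\sigma]$. Within distance $\rho$ of $D$, we have $\delta/2\le|z|\le1$ and $|1-z|\ge\delta/2$. Call $D$ *clean* if its boundary is at distance at least $\rho$ from every node.

Let $S(z)=\sum_{j,k}b_{jk}/(z-z_{jk})$. For clean $D$ and $r\in\{0,1\}$, the residue theorem shows that the mean of
$$S(z)\,z^{r-T}(1-z)^{-2}(z-\xi) \tag{5}$$
over the boundary circle equals
$$I_r(D):=\sum_{z_{jk}\in D}a_{jk}z_{jk}^r.$$
Define $\hat I_r(D)$ by replacing $S$ with $\hat S$ from Lemma 2, averaging over $Q$ equally spaced boundary points, and taking the real part.

By Lemmas 2 and 3, replacing $S$ with $\hat S$ changes this average by at most $E/2$. For the quadrature error we use the following fact (Trefethen and Weideman, 2014). If a function is analytic and bounded by $B$ on $R^{-1}<|y|<R$, then its average over the $Q$th roots of unity is within $2B/(R^Q-1)$ of its mean on the unit circle.

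Take $R=1+1/(70M)$. The corresponding annulus around $\partial D$ lies within $\rho/2$ of $\partial D$. Since $|b_{jk}|\le1$, the function (5) is bounded there by $(2M/\rho)(2/\delta)^{T+2}$. Thus $Q=O(M\log(M/(\rho\eta)))$ makes the quadrature error at most $E/2$, and
$$|\hat I_r(D)-I_r(D)|\le E\quad\text{for every clean }D. \tag{6}$$

*Step 2: Define the procedure.* For $j=1,\dots,\ell$, suppose that experts $i<j$ have been estimated. Write $\hat z_{ik}$ and $\hat a_{ik}$ for the resulting nodes and coefficients.

Given a center and an interval of radii of length $\sigma$, we always choose a radius whose circle is at distance at least $2\rho$ from all $\hat z_{ik}$. These points exclude radii of total length at most $4M\rho<\sigma$, so such a radius exists and can be found by sorting. Put
$$J_r(D)=\hat I_r(D)-\sum_{i<j,\ \hat z_{ik}\in D}\hat a_{ik}\hat z_{ik}^{\,r}.$$
Expert $j$ is estimated as follows.

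1. *Scan.* Move $\xi$ through $\sigma\mathbb Z\cap[\delta,1-\delta+\sigma]$ from right to left, using radii in $[2\sigma,3\sigma]$. Stop at the first center with $J_0(D)\ge\zeta/2$.
2. *Extract.* At that center, take a disc $D$ with radius in $[6\sigma,7\sigma]$. Set $\hat c_j=J_0(D)$ and $\hat x_j=J_1(D)/J_0(D)$, and project these onto $[0,1/\delta]$ and $[\delta,1-\delta]$.

This uses $O(\ell Q/\zeta)$ ridge regressions, which gives the stated running time.

*Step 3: Bound the errors.* Let $e_j=\max\{|\hat x_j-x_j|,|\hat c_j-c_j|\}$ and $\lambda_j=\lceil2(1-x_j)/\delta\rceil$, so that $1\le\lambda_j\le2/\delta$. We prove by induction on $j$ that
$$e_j\le(2A)^{\lambda_j}E. \tag{7}$$
By (4), this proves the proposition.

Assume (7) for $i<j$. Then $e_i\le e_0$, so $|\hat z_{ik}-z_{ik}|\le\kappa e_0\le\rho$. Hence every node of an earlier expert is at distance at least $\rho$ from each circle used at stage $j$, and lies on the same side as its estimate. On $\mathcal B$, both partial derivatives of $a_{ik}z_{ik}^r$ are bounded by $\delta^{-\kappa}$. For clean $D$, (6) therefore gives
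$$\Big|J_r(D)-\sum_{i\ge j,\ z_{ik}\in D}a_{ik}z_{ik}^r\Big|\le E+2M\delta^{-\kappa}e(D)<\frac\zeta2. \tag{8}$$
Here $e(D)$ is the largest $e_i$ among experts $i<j$ with a node in $D$, and is zero if there are none.

Among the nodes of experts $i\ge j$, all except $z_{j1}=x_j$ are at most $x_j-30\sigma$. This follows from Assumption 2 and from $x_j-x_j^2\ge3\delta/4$.

If $\xi\ge x_j+4\sigma$, the scanning disc is clean and contains none of these nodes. By (8), the scan does not stop. If $\xi\in[x_j,x_j+\sigma)$, the disc is clean and contains only $x_j$ among them. Since $a_{j1}=c_j\ge\zeta$, the stopping rule is met. So the scan stops at some $\xi\in[x_j,x_j+4\sigma)$.

The extraction disc is then clean, contains $x_j$, and meets the real line inside $[x_j-7\sigma,x_j+11\sigma]$. By (8), $J_0(D)$ and $J_1(D)$ estimate $c_j$ and $c_jx_j$, and $J_0(D)\ge\zeta/2$. Consequently,
$$e_j\le\frac4\zeta\big(E+2M\delta^{-\kappa}e(D)\big)\le A\big(E+e(D)\big).$$

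If $i<j$ and $z_{ik}\in D$, then $k\ge2$, because $x_i\ge x_j+40\sigma$. Hence
$$x_i\ge x_i^2+\frac{3\delta}4\ge x_j-7\sigma+\frac{3\delta}4\ge x_j+\frac\delta2,$$
and so $\lambda_i\le\lambda_j-1$. This gives $e_j\le A(1+(2A)^{\lambda_j-1})E$, which implies (7). ∎

*Proof of Theorem 1.* Let $T\ge\kappa$ be the least integer with $\Gamma^2\ell(T+3)2^{-T}\le\delta^2/4$. Then $T=O_\delta(L)$ and
$$\Gamma^2(2/\delta)^T\Lambda\le\delta/4. \tag{9}$$
Set $n=T+2M+1$, $\epsilon'=\delta\epsilon/(10\ell)$ and $\nu=\Lambda\epsilon'/8$. We have $\Lambda\le1$ and $\nu\ge\epsilon e^{-O_\delta(L)}$. Suppose that all relative moment errors are at most $\nu$. Then the plug-in second differences satisfy $|\hat g_t-g_t|\le8\nu=\Lambda\epsilon'$.

Start from any $\psi^{(0)}\in\mathcal B$, for example one with $c=0$, and put $\epsilon_m=2^{-m}/\delta$. While $\epsilon_m>\epsilon'$, compute
$$\psi^{(m+1)}=\mathrm{PEEL}\Big(\big(\hat g_{T+s}-\tau_{T+s}(\psi^{(m)})\big)_{0\le s<2M},\ 2\Lambda\epsilon_m\Big).$$
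The tail $\tau_t$ is computed by subtracting the first $\kappa$ harmonics from the closed form of $g_t$.

We claim that $\|\psi^{(m)}-\psi\|_\infty\le\epsilon_m$. This is clear for $m=0$. If it holds for $m$, Lemma 1 shows that the input to PEEL is within $\eta=2\Lambda\epsilon_m$ of the head (3). By (9),
$$\Gamma^2(2/\delta)^T\eta\le\delta\epsilon_m/2\le1.$$
Proposition 1 applies and gives an error of at most $\epsilon_m/2$. After $O(\log(\ell/(\delta\epsilon)))$ rounds, we obtain $\hat\psi$ with error at most $\epsilon'$.

Return $\hat x$, together with
$$\hat\pi_j=\frac{\hat c_j}{1+\hat c_j},\qquad \hat\gamma=\min\Big\{1,\ \frac{\hat\mu_1}{\prod_j(1-\hat\pi_j+\hat\pi_j\hat x_j)}\Big\}.$$
Then $|\hat\pi_j-\pi_j|\le\epsilon'$. Each factor in the denominator is at least $\delta$, as is its true value, and the two differ by at most $2\epsilon'$. Therefore
$$|\hat\gamma-\gamma|\le|\log\hat\gamma-\log\gamma|\le2\nu+2\ell\epsilon'/\delta\le\epsilon.$$
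This proves (a). Taking exact moments and letting $\epsilon\to0$ gives identifiability.

For (b), note that $\mu_t\ge\gamma^n\delta^\ell$ for $t\le n$. By the multiplicative Chernoff bound, $3\nu^{-2}\gamma^{-n}\delta^{-\ell}\log(2n/\beta)$ samples make all relative errors at most $\nu$ with probability at least $1-\beta$. Enlarging $C_\delta$ completes the proof. ∎

### B.2 Proof of Theorem 2

Two models can be arbitrarily close, so we must bound the tail relative to their difference. We use two tools.

**Lemma 4.** Let $y_1,\dots,y_m\in[0,1]$ and $0<r\le1$. Suppose that $\phi$ is analytic and bounded by $B$ on the union of the open discs of radius $r$ around the $y_i$. Then some polynomial $P$ of degree less than $m$ agrees with $\phi$ at every $y_i$ and satisfies $\|P\|_1\le(16/r)^mB$.

**Lemma 5.** Let $0<p_1<\dots<p_J<k$ be integers, and let $c_1,\dots,c_J\in(0,1/\delta]$ be distinct. The matrix $(c_j^{p_i})$ is invertible. Moreover, there are $d_1,\dots,d_J$ with $|d_i|\le(J/\delta)^k$ such that $c_j^k=\sum_id_ic_j^{p_i}$ for all $j$.

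*Proof of Theorem 2.* Let $J=2\ell$. By the prime number theorem, there is an integer $K_0=O(J\log(2J))$ such that $(K_0/2,K_0]$ contains at least $2J$ primes. For a large integer $C_1$, to be chosen in terms of $\delta$, set in this proof
$$K=C_1K_0,\qquad M=JK,\qquad T=C_1M,\qquad n=T+M+1.$$
Then $n=O_\delta(\ell^2\log(2\ell))$. Below, the constants in $O_\delta(\cdot)$ do not depend on $C_1$.

Suppose that two models have the same first $n$ moments. Pool their experts, of which there are at most $J$, and give them signs $\iota_j=\pm1$ according to the model. By (2),
$$\sum_j\sum_{k\ge1}\iota_ja_{jk}(1-z_{jk})^2z_{jk}^t=0,\qquad T\le t<T+M. \tag{10}$$

*Step 1: Form groups and choose primes.* Put $w_j=-\log x_j\in[\delta,\log(1/\delta)]$ and $\omega=\delta/(4JK_0^2)$. Sort the $w_j$, and split them into groups at every gap of length at least $\omega$. Each group has diameter at most $J\omega$.

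Fix a group $G$. Say that expert $j$ *spoils* a prime $p\in(K_0/2,K_0]$ if $|kw_j-pw_i|\le\omega$ for some $i\in G$ and some integer $k$ not divisible by $p$. If $j$ spoiled two primes $p\ne p'$, with corresponding integers $k,k'$, then
$$\Big|\frac kp-\frac{k'}{p'}\Big|\le\frac{(J+2)\omega}{\delta}<\frac1{K_0^2}.$$
This is impossible for reduced fractions with distinct denominators at most $K_0$. So we can choose a set $\mathcal P_G$ of $J$ primes that no expert spoils. Define
$$m_k(G)=\max_{0\le s<J}\Big|\sum_{j\in G}\iota_jc_j^kx_j^s\Big|,\qquad m(G)=\max_{p\in\mathcal P_G}m_p(G),\qquad m_*=\max_Gm(G).$$

*Step 2: Bound the higher harmonics.* Apply Lemma 5 to the distinct values of $c_j$ in $G$, adding arbitrary values if there are fewer than $J$. This gives
$$m_k(G)\le J(J/\delta)^km(G),\qquad k>K_0. \tag{11}$$
Let $\phi$ be analytic and bounded by $B$ on the discs of radius $r$ around the $x_j$, $j\in G$. Then Lemma 4 gives
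$$\Big|\sum_{j\in G}\iota_jc_j^k\phi(x_j)\Big|\le(16/r)^JB\,m_k(G). \tag{12}$$
Take $\phi(x)=(1-x^k)^2x^{kt}$, $r=\delta/2$ and $B=4e^{-\delta kT/2}$. For large $C_1$, the terms of (10) with $k>K$ have a sum of modulus at most
$$4J^2(32/\delta)^J\sum_{k>K}\big(J\delta^{-1}e^{-\delta T/2}\big)^km_*\le e^{-\delta KT/4}m_*. \tag{13}$$
By (10), the same bound holds for the sum of the terms with $k\le K$.

*Step 3: Isolate one prime harmonic.* Fix $G$, $p\in\mathcal P_G$ and $0\le s<J$. Let $\rho=\omega/(4M)$, and let $\mathcal O$ be the union of the open discs of radius $\rho$ around all points $kw_j$ with $k\le K$. Let $\mathcal O_p$ be the union of the connected components that contain some $pw_i$ with $i\in G$. Every center in $\mathcal O_p$ is within $2M\rho=\omega/2$ of such a point.

Define
$$\phi(z)=\begin{cases}z^{s/p-T}(1-z)^{-2},&-\log z\in\mathcal O_p,\\0,&-\log z\in\mathcal O\setminus\mathcal O_p.\end{cases}$$
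This function is analytic on the discs of radius $\rho\delta^K/2$ around the nodes $z_{jk}$ with $k\le K$, and it is bounded by $e^{O_\delta(K_0T)}$. By Lemma 4, it agrees on these nodes with a polynomial $P$ of degree less than $M$ and norm $\|P\|_1\le e^{O_\delta(KM+K_0T)}$. Combining the equations (10) with the coefficients of $P$ and using (13), we obtain
$$\Big|\sum_{k\le K,\ kw_j\in\mathcal O_p}\iota_ja_{jk}x_j^{ks/p}\Big|\le e^{O_\delta(KM+K_0T)-\delta KT/4}\,m_*. \tag{14}$$

Since $p$ is not spoiled, every $k$ in this sum is a multiple of $p$. The terms with $k=p$ are exactly those with $j\in G$, and their sum is $\pm p^{-1}\sum_{j\in G}\iota_jc_j^px_j^s$.

A term with $k\ge2p$ belongs to a group $G'$ with
$$\min_{G'}w\le\tfrac12\Big(\min_Gw+(J+1)\omega\Big)\le\tfrac23\min_Gw.$$
Write $G'\prec G$ when $\min_{G'}w\le\frac23\min_Gw$. For each such $G'$ and $k$, apply (12) to the function $x^{ks/p}\mathbf 1\{-k\log x\in\mathcal O_p\}$, with $r=\rho\delta/(2K)$ and $B=1$. Since $k\ge2p>K_0$, (11) bounds this contribution by $e^{O_\delta(K\log K)}m(G')$. Thus (14) yields
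$$m(G)\le e^{O_\delta(K\log K)}\max_{G'\prec G}m(G')+e^{O_\delta(KM+K_0T)-\delta KT/4}\,m_*,$$
where an empty maximum is zero.

*Step 4: Solve the triangular system.* Chains under $\prec$ have length $O_\delta(1)$. Iterating the last inequality and using $K\log K\le KM$ gives
$$m_*\le\exp\big(O_\delta(KM+K_0T)-\delta KT/4\big)\,m_*.$$
Since $KM+K_0T=2KT/C_1$, the factor is less than one for large $C_1$. Hence $m_*=0$.

By the Vandermonde determinant, $\sum_{j:x_j=x}\iota_jc_j^p=0$ for each strength $x$ in a group $G$ and each $p\in\mathcal P_G$. By Lemma 5, the signs $\iota_j$ then sum to zero over each pair $(x,c)$. The two multisets of experts agree, and $\mu_1$ determines $\gamma$. ∎

### B.3 Proof of Theorem 3

For (a), the class contains an open subset of $\mathbb R^{2\ell+1}$. By invariance of domain, this set has no continuous injection into $\mathbb R^n$ when $n\le2\ell$.

For (b), take $\pi_j=1/4$ and
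$$x_j^\pm=\tfrac12+2(\ell+1-j)\zeta\pm v_j,\qquad\|v\|_\infty=\zeta/2.$$
Both parameters belong to $\Theta(\delta,\zeta)$, and they are at distance $\zeta$. The vectors $v$ form a sphere of dimension $\ell-1$. By the Borsuk–Ulam theorem, we can choose $v$ so that
$$\sum_j(x_j^+-\tfrac12)^r=\sum_j(x_j^--\tfrac12)^r,\qquad 1\le r<\ell.$$

The function $\log(1+x^t/3)$ is analytic and bounded by $1/2$ on $|x-\frac12|\le\frac12$. Its $r$th Taylor coefficient at $1/2$ therefore has modulus at most $2^{r-1}$. Since $|x_j^\pm-\frac12|\le3\zeta\ell$, we get
$$|\log\mu_t^+-\log\mu_t^-|\le2\ell\sum_{r\ge\ell}\tfrac12(6\zeta\ell)^r\le2\ell(6\zeta\ell)^\ell.$$
As $\mu_t^\pm\le\gamma^t$, it follows that $|\mu_t^+-\mu_t^-|\le2\ell(6\zeta\ell)^\ell\gamma^t$.

By inclusion–exclusion, the total variation distance between the two laws of $(X_1,\dots,X_n)$ is at most
$$\frac12\sum_{t=1}^n\binom nt2^t|\mu_t^+-\mu_t^-|\le\ell(6\zeta\ell)^\ell(1+2\gamma)^n\le\ell e^{-L/2}(1+2\gamma)^n.$$
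The last inequality uses $\zeta\ell\le1/100$. The estimator distinguishes the two models with probability at least $2/3$, so $N$ times this distance is at least $1/3$. ∎

## C Proof of lemmas

*Proof of Lemma 1.* For $x\le1-\delta$, we have $x^{\kappa/2}\le\delta/4$. Hence $\delta^{-1}x^t\le x^{t/2}/4$ for $t\ge\kappa$. By (1), $\log\mu_t$ is an affine function of $t$ plus $\sum_j\log(1+c_jx_j^t)$. Expanding the logarithms and taking second differences gives (2).

On $\mathcal B$, the derivatives of the $(j,k)$ term with respect to $c_j$ and $x_j$ are bounded by $\delta^{-k}x_j^{kt}$ and $(t+2)\delta^{-k-1}x_j^{kt}$, respectively. For $k>\kappa$,
$$\delta^{-k}x_j^{kt}\le4^{-k}x_j^{kt/2}\le4^{-k}(\delta/4)^t.$$
Summing over $j$ and $k>\kappa$ gives the Lipschitz constant $\ell(t+3)\delta^{-1}(\delta/4)^t$, which decreases in $t$. ∎

*Proof of Lemma 2.* Define linear functionals on polynomials of degree less than $2M$ by $H(y^s)=h_s$ and $\hat H(y^s)=\hat h_s$. Then $|\hat H(P)-H(P)|\le\eta\|P\|_1$.

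For a complex polynomial $u$ of degree less than $M$, put $q_u(y)=1-(z-y)u(y)$. Let $\hat u$ minimize
$$\eta^2\|u\|_2^2+\sum_{s=0}^{M-1}|\hat H(y^sq_u)|^2,$$
and define $\hat S(z)=\hat H(\hat u)$.

Let $W(y)=\prod_i(y-z_i)$, and consider the comparison polynomial
$$u^*(y)=\frac{W(z)-W(y)}{(z-y)W(z)}.$$
It satisfies $u^*(z_i)=1/(z-z_i)$ and $q_{u^*}=W/W(z)$. Since $\|W\|_1\le2^M$ and $|z|\le1$, both $\|u^*\|_1$ and $\|q_{u^*}\|_1$ are at most $B:=M2^M/\Delta$, and $B\ge1$. Also $H(y^sq_{u^*})=0$ for $s<M$. Thus the minimum value of the objective is at most $(M+1)\eta^2B^2$.

It follows that $\|\hat u\|_1\le(M+1)B$ and $\|q_{\hat u}\|_1\le3(M+1)B$. For $s<M$, we obtain
$$|H(y^sq_{\hat u})|\le|\hat H(y^sq_{\hat u})|+\eta\|q_{\hat u}\|_1\le4(M+1)\eta B.$$
Finally,
$$\sum_i\frac{b_i}{z-z_i}-H(\hat u)=\sum_i\frac{b_i\,q_{\hat u}(z_i)}{z-z_i}=H(u^*q_{\hat u}),$$
which has modulus at most $4(M+1)\eta B^2$. Replacing $H(\hat u)$ with $\hat H(\hat u)$ adds at most $(M+1)\eta B$. The claim follows from $5(M+1)M^24^M\le40^M$. ∎

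*Proof of Lemma 3.* Fix $k\le\kappa$. The points $x_1^k,\dots,x_\ell^k$ are $\delta^\kappa\zeta$-separated. The nearest of them is at distance at least $\rho$ from $z$, and the $m$th nearest is at distance at least $(m-1)\delta^\kappa\zeta/2$. Since $(\ell-1)!\ge(\ell/e)^{\ell-1}$ and $\zeta\ell\le1$,
$$\prod_j|z-x_j^k|\ge\rho\,(\ell-1)!\,\Big(\frac{\delta^\kappa\zeta}2\Big)^{\ell-1}\ge\rho\Big(\frac{\delta^\kappa\zeta\ell}{2e}\Big)^\ell.$$
Multiplying over $k$ gives the result. ∎

*Proof of Lemma 4.* We may discard repeated points. Let $\mathcal C$ be the boundary of the union of the discs of radius $r/2$ around the $y_i$. Its length is at most $\pi rm$, and it stays at distance at least $r/2$ from every $y_i$. Cauchy's formula for divided differences gives
$$|\phi[y_1,\dots,y_i]|=\frac1{2\pi}\Big|\oint_{\mathcal C}\frac{\phi(y)\,dy}{(y-y_1)\cdots(y-y_i)}\Big|\le mB(2/r)^{i-1}.$$
The $i$th Newton basis polynomial has norm at most $2^{i-1}$. So the Newton interpolant satisfies $\|P\|_1\le m^2(4/r)^{m-1}B\le(16/r)^mB$. ∎

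*Proof of Lemma 5.* We use the bialternant formula and the Pieri rule for Schur polynomials (Macdonald, 1995, Chapter I). Up to sign, $\det(c_j^{p_i})$ is the Vandermonde determinant times $s_\lambda(c)$, where $\lambda_{J+1-i}=p_i-i+1$. Schur polynomials are positive at positive arguments, so the matrix is invertible.

By Cramer's rule, $d_i=\pm s_{\lambda'}(c)/s_\lambda(c)$, where $\lambda'$ corresponds to the exponent set with $p_i$ replaced by $k$. Since $k>p_J$, we have $\lambda'\supseteq\lambda$ and $|\lambda'|-|\lambda|=k-p_i$. By the Pieri rule, $(c_1+\dots+c_J)^{k-p_i}s_\lambda(c)$ is a nonnegative integer combination of Schur polynomials in which $s_{\lambda'}(c)$ occurs. Therefore
$$|d_i|\le(c_1+\dots+c_J)^{k-p_i}\le(J/\delta)^k.$$
This completes the proof. ∎
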